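\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Non-Negative Recovery from Centered Gaussian
Measurements using the Lawson--Hanson Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for non-negative least squares (NNLS) rely on a bias
in the sensing matrix. For a wide centered matrix the minimizers form an
unbounded set, and the estimate is whichever of them the solver returns.
We determine the error of the standard solver, the Lawson--Hanson
algorithm, run to termination on a centered Gaussian $m\times n$ matrix
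with $s\log n\lesssim m\le n^{1/2-\eps}$. If the $s$ non-zero entries of
the signal are large enough to be detected, the algorithm fits the noise
$e$ exactly, using $m-s$ wrong columns. Its error is nevertheless
$(1+o(1))\|e\|_2/\sqrt m$. We also obtain the error of each iterate while
the noise is being fitted, and the same law for orthogonal matching
pursuit. A bound of the same order holds for signals with a weak diffuse
background. For such signals a bias can make the error of the same solver
polynomially larger.
\end{abstract}

\section{INTRODUCTION}

Most compressed sensing decoders have to be told something about the
problem, such as the noise level, the sparsity or when to stop. For
non-negative signals one can hope to avoid this by simply minimizing the
residual over the non-negative orthant. This is {\em non-negative least
squares} (NNLS).

Bruckstein, Elad and Zibulevsky \cite{BEZ} proved uniqueness of sparse
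non-negative solutions for incoherent matrices whose row-span contains a
positive vector (the $\mathcal M^+$-criterion). Slawski and Hein
\cite{SH} showed that under a related condition NNLS suppresses random
noise much like the LASSO. Kueng and Jung \cite{KJ} combined the criterion
with the nullspace property to handle adversarial noise. Shadmi, Jung and
Caire \cite{SJC} established both properties for subgaussian matrices with
a bias $\mu>0$. From $m\gtrsim s\log(n/s)$ measurements with noise $e$,
they recover $s$-sparse vectors with error $O(\|e\|_2/\sqrt m)$.

Without bias there can be no such statement about all minimizers. If
$n/m\to\infty$, the columns of a centered Gaussian matrix positively span
$\R^m$ with probability tending to one \cite{Wendel}. The minimizers then
form an unbounded polyhedron. In discussing their experiments, the authors
of \cite{SJC} remark that the outcome in this case depends on the
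implementation. Theirs is the Lawson--Hanson (LH) algorithm \cite{LH},
known in {\sc Matlab} as \texttt{lsqnonneg}. This suggests a question:
{\em which minimizer does that algorithm return, and does it need the bias
at all?}

Foucart and Koslicki \cite{FK} pointed out that LH resembles orthogonal
matching pursuit (OMP), and Dessole et al.\ \cite{DDM} studied its sparse
recovery performance numerically. Nguyen et al.\ \cite{NSID} analyzed the
first $s$ steps of non-negative greedy methods under a coherence
condition. The guarantees for OMP by Tropp and Gilbert \cite{TG} and by
Zhang \cite{Zhang} concern $O(s)$ steps. With noise and a centered matrix,
however, LH continues until it has inverted an $m\times m$ submatrix. This
is far outside the range of restricted isometry estimates. A square
submatrix chosen independently of the data would give an error of order
$\|e\|_2$, too large by a factor $\sqrt m$.

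Stability without knowledge of the noise is known for a different
interpolator, the one of minimal $\ell_1$-norm. It was proved by
Wojtaszczyk \cite{Woj}. For white noise of variance $\nu^2$, Wang,
Donhauser and Yang \cite{WDY} found that its squared error is
asymptotically $\nu^2/\log(n/m)$. Both proofs use the minimality of the
norm, which the output of LH does not have. For OMP run to completion,
Muthukumar et al.\ \cite{MVSS} gave a lower bound of order
$\nu^2/\log(n/m)$. We know of no earlier stability bound for the final
output of either greedy method. Closest in technique is the work of Huang
and Tikhomirov \cite{HT}, who proved that Gaussian elimination with
partial pivoting has polynomial growth on Gaussian matrices.

{\bf Our contribution:} We follow LH to its last step and find its error
with the exact constant (informal version):

\begin{Theorem}
Let $A\in\R^{m\times n}$ be standard Gaussian, with
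$s\log n\lesssim m\le n^{1/2-\eps}$ and $m\gg\log n$. Fix a noise vector
$e$ and an $s$-sparse $x_0\ge0$ whose non-zero entries are
$\gtrsim\|e\|_2\sqrt{\log n}/m$. With high probability, the output
$\hat x$ of LH for $y=Ax_0+e$ has $m$ non-zero entries, satisfies
$A\hat x=y$, and
\[
\|\hat x-x_0\|_2=(1+o(1))\,\frac{\|e\|_2}{\sqrt m}.
\]
\end{Theorem}

Theorem~\ref{thm:main} is the precise form. So the unmodified solver
attains, with no bias, the order of error that \cite{SJC} proves with a
bias. Unlike the guarantee of \cite{SJC}, ours is for a fixed signal and
noise. In Section~\ref{sec:bias} we also allow many entries below the
detection level, and show that a bias can then be harmful.

\section{SYSTEM MODEL AND OBJECTIVES}

We observe $y=Ax_0+e$ with $x_0\in\R^n_+$ and consider
\begin{equation}\label{eq:nnls}
\min_{x\ge0}f(x),\qquad f(x)=\|y-Ax\|^2 .
\end{equation}
Norms without a subscript are Euclidean. The columns of $A$ are $a_j$, the
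submatrix with columns in $S$ is $A_S$, and $A_S^+$ is its pseudoinverse.
We fix $\eps\in(0,1/2)$, put $L=\log n$, and let $n\to\infty$ with
\begin{equation}\label{eq:regime}
m\le n^{1/2-\eps},\qquad m/L\to\infty .
\end{equation}
``Whp'' means with probability tending to one. Inequalities are asserted
for large $n$. The constants $c,C>0$ depend at most on $\eps$.

\subsection{The Lawson--Hanson Algorithm}

Start from $x^0=0$ and $P=\emptyset$. Given the current point $x$, let
$r=y-Ax$, and stop if $\max_j\ip{a_j}{r}\le0$. Otherwise perform one {\em
iteration}:
\begin{enumerate}
\item Add to $P$ an index $j$ maximizing $\ip{a_j}{r}$.
\item Compute the unconstrained least squares fit $z$ supported on $P$.
If $z$ is positive on $P$, it is the next iterate.
\item If not, move $x$ towards $z$ as far as non-negativity permits,
remove from $P$ the indices at which $x$ now vanishes, and return to 2).
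\end{enumerate}
We assume exact arithmetic and use the following facts from
\cite[Ch.~23]{LH}. The columns in $P$ stay linearly independent, every
iteration strictly decreases $f$, and the algorithm stops at a minimizer
$\hat x$ of \eqref{eq:nnls}.

\begin{lemma}\label{lem:progress}
An iteration that adds the index $j$ decreases $f$ by at least
$\ip{a_j}{r}^2/\|a_j\|^2$.
\end{lemma}
\begin{proof}
The new iterate is better than every vector supported on the old set $P$,
so $j$ is not removed during the iteration. Let $\tilde f$ be the convex
function obtained by minimizing $f$ over the $j$th coordinate. Each fit
$z$ in 2) minimizes $f$, and hence $\tilde f$, over a coordinate subspace
containing the current point and the $j$th axis. So $\tilde f$ never
increases during the iteration. It equals $f(x)-\ip{a_j}{r}^2/\|a_j\|^2$
at the start and equals $f$ at the end.
\end{proof}

\subsection{Forward Selection on Pure Noise}\label{sec:forward}

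Once the support has been found, only noise is left to fit. We first study
this stage without step 3), and show afterwards that step 3) is never
called.

Let $G\in\R^{m\times n}$ be standard Gaussian with columns $g_l$, and fix
$r_0\ne0$. At step $k=1,\dots,m$, select the unselected index $\pi(k)$
that maximizes $\ip{g_l}{r_{k-1}}$. Let $r_k$ be the residual of the least
squares fit of $r_0$ by $g_{\pi(1)},\dots,g_{\pi(k)}$. Let $z^k\in\R^m$
hold the coefficients of this fit, in order of selection and padded with
zeros. We write $z_{>j}$ for the part of a vector after position $j$.
Almost surely there are no ties and $r_k\neq0$ for $k<m$.

Let $q_1,\dots,q_m$ be the Gram--Schmidt basis of the selected columns,
and put
\[
R_{il}=\ip{q_i}{g_{\pi(l)}},\quad \delta_k=R_{kk}>0,\quad
c_k=\ip{q_k}{r_0},\quad \rho_k=\|r_k\|,\quad \hat r_k=r_k/\rho_k .
\]
Let $V_k=\operatorname{span}(r_0,q_1,\dots,q_k)$. With
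$\lambda_k=\ip{g_{\pi(k)}}{\hat r_{k-1}}$ and
$\eta_k=\operatorname{dist}(g_{\pi(k)},V_{k-1})$ we have
\begin{equation}\label{eq:step}
\delta_k^2=\lambda_k^2+\eta_k^2,\qquad
c_k=\rho_{k-1}\lambda_k/\delta_k,\qquad \rho_k^2=\rho_{k-1}^2-c_k^2 .
\end{equation}
We use two independence properties.

{\em (I1)} Let $\mathcal F_k$ be generated by the first $k$ selected
indices and columns and by the projections of all columns on $V_k$. Given
$\mathcal F_k$, the projections of the unselected columns on $V_k^\perp$
are independent and standard Gaussian. This follows by induction, because
$\pi(k+1)$ is $\mathcal F_k$-measurable and that column alone determines
the new direction in $V_{k+1}$. In particular $\eta_k^2\sim\chi^2_{m-k}$.

{\em (I2)} For a fixed index set $U$, the process run with the columns in
$U$ deleted is independent of $G_U$. It agrees with the true process until
the latter selects an index in $U$.

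Let $\bar\Phi$ be the standard normal tail. For $1\le w\le m$ define
$\ell(w)$ by $n\bar\Phi(\ell(w))=4wL$, and put $\ell=\ell(m)$. The usual
tail estimates and \eqref{eq:regime} give, uniformly in $w$,
\begin{equation}\label{eq:ell}
\ell(w)^2=2\log(n/w)-O(\log L),\qquad (1+2\eps-o(1))L\le\ell^2\le2L .
\end{equation}
Finally, define weights, a clock and a scale by
\[
\omega_k=\frac1{m-k+\ell^2},\qquad T_k=L\sum_{i=1}^k\omega_i,\qquad
B_k=\rho_k\sqrt{\omega_k}.
\]
The weights increase with $k$. Since $\omega_i/\omega_{i-1}=1+\omega_i$,
\begin{equation}\label{eq:clock}
T_k-T_{k-1}=L\omega_k\le1,\qquad
\omega_k\le\omega_j\,\ee^{(T_k-T_j)/L}\quad(j\le k).
\end{equation}

\section{Main results}

On the clock $T_k$, the squared residual decays at rate at least $1+\eps$.
We show that back substitution amplifies squared norms at rate at most
$1+\eps/2$. The late, badly conditioned steps therefore contribute almost
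nothing to the coefficients. A monotonicity argument then shows that all
coefficients stay positive. Lemmas~\ref{lem:decay}--\ref{lem:positive}
concern the process of Section~\ref{sec:forward} under \eqref{eq:regime}.

\subsection{Decay of the residual}

The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:decay}
Whp, uniformly in $0\le j<k\le m$:
\begin{itemize}
\item[(a)] $\eta_k^2+\ell^2=(1+o(1))/\omega_k$ and
$\ell\le\lambda_k\le2\sqrt L$;
\item[(b)] $c_k>0$, $\ c_k^2\ge(1+\eps)LB_k^2$ and
$\rho_k^2\le\rho_j^2\,\ee^{-(1+\eps)(T_k-T_j)}$;
\item[(c)] $\lambda_k^2\ge2\log\frac{n}{m-k+L}-O(\log L)$.
\end{itemize}
\end{lemma}

\subsection{Size of the coefficients}

Each selected column is the best of $n$ candidates. Most of this freedom
is spent on the event $\lambda_k\ge\ell$, and too little remains to make
the triangular matrix $R$ behave badly. This is the idea of the next
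proof.

\begin{lemma}\label{lem:back}
Whp, for all $0\le j\le p<k\le m$,
\begin{align}
\|(z^k-z^p)_{>j}\|^2&\le
C\,\omega_j(\rho_p^2-\rho_k^2)\,\ee^{(1+\eps/2)(T_k-T_j)},\label{eq:inc}\\
\|(z^k-z^p)_{>j}\|&\le C\,B_j\,\ee^{-\eps(T_p-T_j)/4}.\label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
For $p<k$ put $h=z^k-z^p$ and $H_i=\|h_{>i}\|$. Put $\zeta_k=0$ and
$\zeta_i=H_i^{-1}\sum_{i<l\le k}R_{il}h_l$ for $1\le i<k$. Here $H_i>0$
almost surely, because $h_k=c_k/\delta_k$. Subtracting the triangular
systems for $z^k$ and $z^p$ gives
\begin{equation}\label{eq:rec}
\delta_ih_i=c_i\mathbf 1_{\{i>p\}}-\zeta_iH_i,\qquad 1\le i\le k .
\end{equation}
We claim that whp, for all $k$ and all $j,p\in\{0,\dots,k-1\}$ in either
order,
\begin{equation}\label{eq:zeta}
\sum_{j<i<k}\zeta_i^2\le(1-\eps)L(k-j)+4L .
\end{equation}

Fix $j,p,k$ and an ordered tuple $U$ of $u=k-j$ distinct indices. Consider
the {\em forced} process that makes $j$ greedy steps with $U$ deleted and
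then appends the columns of $U$ in order. By (I2) it agrees with the true
process on the event $(\pi(j+1),\dots,\pi(k))=U$.

In the forced process each appended column is standard Gaussian given the
past, and $q_1,\dots,q_{l-1},\hat r_{l-1}$ are orthonormal. Hence the
variables $R_{il}$ ($j<i<l\le k$), $\lambda_l$ and $\eta_l$ ($j<l\le k$)
are mutually independent and independent of $\rho_j$. The $R_{il}$ and
$\lambda_l$ are standard normal. Condition on $\rho_j$ and all
$\lambda_l,\eta_l$. By \eqref{eq:step} this fixes $c_l$ and $\delta_l$ for
$j<l\le k$. For $i>j$, the vector $h_{>i}$ then depends only on the rows
of $R$ below row $i$. Exposing the rows from the bottom shows that
$\zeta_{k-1},\dots,\zeta_{j+1}$ are conditionally independent and standard
normal.

Now use $\Prob(\chi^2_{u-1}>t)\le\eps^{-u/2}\ee^{-(1-\eps)t/2}$ and sum
over the at most $n^u$ tuples. The probability that \eqref{eq:zeta} fails
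in the true process while all $\lambda_l\ge\ell$ is at most
\[
\Bigl(n\bar\Phi(\ell)\,\eps^{-1/2}n^{-(1-\eps)^2/2}\Bigr)^u n^{-2+2\eps}
\le\bigl(4L\eps^{-1/2}n^{-\eps^2/2}\bigr)^u n^{-2+2\eps}\le n^{-2+2\eps}.
\]
There are at most $m^3\le n^{3/2-3\eps}$ triples $(j,p,k)$. Together with
Lemma~\ref{lem:decay}(a) this proves the claim.

By \eqref{eq:zeta}, every suffix sum
$\sum_{a\le i<k}(\zeta_i^2-(1-\eps)L)$ is at most $5L$. The weights
increase and $L\omega_k\le1$, so summation by parts gives
$\sum_{j<i<k}\omega_i\zeta_i^2\le(1-\eps)(T_k-T_j)+5$.
Lemma~\ref{lem:decay}(a) gives $\delta_i^{-2}\le(1+o(1))\omega_i$.
Therefore
\[
(1+\eps)\sum_{j<i<k}\zeta_i^2/\delta_i^2\le T_k-T_j+10 .
\]
On the other hand, \eqref{eq:rec} implies
\[
H_{i-1}^2=H_i^2+h_i^2\le
\Bigl(1+(1+\eps)\frac{\zeta_i^2}{\delta_i^2}\Bigr)H_i^2
+\Bigl(1+\frac1\eps\Bigr)\frac{c_i^2}{\delta_i^2}\mathbf 1_{\{i>p\}} .
\]
Iterating from $H_k=0$ yields
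$H_j^2\le C\ee^{T_k-T_j}\omega_k\sum_{p<i\le k}c_i^2$. With
\eqref{eq:step} and \eqref{eq:clock} this is \eqref{eq:inc}.

For $a=0,1,\dots$ let $p_a$ be the largest index not exceeding $k$ with
$T_{p_a}\le T_p+a$. If $p_a<k$, then $T_{p_a}\ge T_p+a-1$. So
\eqref{eq:inc} and Lemma~\ref{lem:decay}(b) give
\[
\|(z^{p_{a+1}}-z^{p_a})_{>j}\|^2\le CB_j^2\,\ee^{-(\eps/2)(T_p-T_j+a)} .
\]
Summing the square roots over $a$ proves \eqref{eq:tail}.
\end{proof}

By \eqref{eq:tail}, only a bounded stretch of clock time matters. On such
a stretch we can find the exact constant. Put $D=\min\{m,L^2\}$, so that
$D/L\to\infty$.

\begin{lemma}\label{lem:sharp}
Whp, uniformly over $j$ with $m-j\ge D$,
\begin{equation}\label{eq:sharp}
\max_k\|z^k_{>j}\|\le(1+o(1))B_j ,
\end{equation}
and uniformly in $0\le k\le m$,
\begin{equation}\label{eq:curve}
m\|z^k\|^2/\rho_0^2=1-(m/n)^{2k/m}+o(1).
\end{equation}
\end{lemma}
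\begin{proof}
Fix $K\ge1$ and consider $j<k$ with $d=m-j\ge D$ and $T_k-T_j\le K$. Then
$u=k-j\le2Kd/L=o(d)$. Put $t=(d/n)^{2u/d}$, so that $t\ge\ee^{-4K}$. We
first show that whp, uniformly over such pairs,
\begin{equation}\label{eq:short}
\rho_k^2/\rho_j^2=(1+o(1))\,t,\qquad
\|z^k_{>j}\|^2=(1+o(1))(\rho_j^2-\rho_k^2)/d .
\end{equation}
For $j<i\le k$, Lemma~\ref{lem:decay} gives $\delta_i^2=(1+o(1))d$ and
$\lambda_i^2\ge2\log(n/d)-o(L)$. Hence
\begin{equation}\label{eq:upper}
\rho_k^2/\rho_j^2=\prod_{j<i\le k}(1-\lambda_i^2/\delta_i^2)\le(1+o(1))\,t .
\end{equation}

Fix a set $U$ of size $u$, make $j$ steps with $U$ deleted, and project
$G_U$ on the orthogonal complement of $q_1,\dots,q_j$. Given these steps,
the result is a standard Gaussian $d\times u$ matrix. In its polar
decomposition $QW^{1/2}$, the frame $Q$ is uniform and independent of the
Wishart matrix $W$. Put
\[
\beta=1-\|Q^T\hat r_j\|^2,\qquad
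\psi=\|Q^Tr_j\|^2/\|W^{-1/2}Q^Tr_j\|^2 .
\]
Then $\beta\sim\mathrm{Beta}(\frac{d-u}2,\frac u2)$. For a fixed unit
vector $v$ one has $1/(v^TW^{-1}v)\sim\chi^2_{d-u+1}$
\cite[Thm.~3.2.12]{Muirhead}. So $\psi\sim\chi^2_{d-u+1}$, independently
of $\beta$. On the event $U=\{\pi(j+1),\dots,\pi(k)\}$ we have
\[
\beta=\rho_k^2/\rho_j^2,\qquad \psi=(\rho_j^2-\rho_k^2)/\|z^k_{>j}\|^2 .
\]
The Chernoff bound for the beta law \cite[Lemma~2.2]{DG} implies
$\Prob(\beta\le x)\le x^{(d-u)/2}(\ee d/u)^{u/2}$ for $x>0$. Since
$t^{d/2}=(d/n)^u$, for each fixed real $a$,
\[
\binom nu\Prob(\beta\le\ee^at)\le
(\ee d/u)^{3u/2}\,\ee^{2Ku}\,\ee^{a(d-u)/2}=\ee^{ad/2+o(d)} .
\]
Fix $\theta\in(0,1)$ and note that
$\Prob(|\psi/d-1|>\theta)\le2\ee^{-c\theta^2d}$. Take $a=-\theta$ and then
$a=c\theta^2$. Except with probability exponentially small in $d$, no $U$
has $\beta\le\ee^{-\theta}t$, and no $U$ has both
$\beta\le\ee^{c\theta^2}t$ and $|\psi/d-1|>\theta$. The sum of these
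probabilities over $u\le d$ and $d\ge D$ tends to zero. With
\eqref{eq:upper} this proves \eqref{eq:short}.

As $B_j^2=(1+o(1))\rho_j^2/d$, both assertions follow for $T_k-T_j\le K$.
For larger $k$, let $p$ be the last index with $T_p-T_j\le K$. Then
$\|(z^k-z^p)_{>j}\|\le CB_j\ee^{-\eps(K-1)/4}$ by \eqref{eq:tail}. When
$j=0$, \eqref{eq:short} and Lemma~\ref{lem:decay}(b) also give
$(m/n)^{2k/m}\le(m/n)^{2p/m}\le2\ee^{-(K-1)}$. Since $K$ is arbitrary, the
lemma follows.
\end{proof}

\subsection{Establishing positivity}

As in \cite{HT}, we use that the unselected columns are, given the
selected ones, independent Gaussian vectors restricted to a polyhedron.
The additional observation here is that along $q_j$ all faces of this
polyhedron are upper bounds. The restriction can therefore only help the
$j$th coefficient to stay positive.

\begin{lemma}\label{lem:positive}
Whp, $z^k_j>0$ for all $1\le j\le k\le m$.
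\end{lemma}
\begin{proof}
Fix $1\le j<m$. Let $\mathcal G_j$ be generated by the first $j$ selected
indices and columns and by the projections of the other columns on
$q_j^\perp$. The later selections and all vectors $z^k_{>j}$ depend only
on projections on $\operatorname{span}(q_1,\dots,q_j)^\perp$. They are
therefore $\mathcal G_j$-measurable, as are $c_j$ and $B_j$.

The remaining randomness consists of $X_l=\ip{g_l}{q_j}$ for the indices
$l$ not among the first $j$ selections. These selections impose on $g_l$
exactly the conditions
\[
\ip{g_l}{r_{i-1}}\le\ip{g_{\pi(i)}}{r_{i-1}},\qquad i=1,\dots,j .
\]
For every $i\le j$ we have $\ip{q_j}{r_{i-1}}=c_j$. When $c_j>0$, the
conditions thus reduce to a single $\mathcal G_j$-measurable upper bound
on $X_l$. Given $\mathcal G_j$, the $X_l$ are then independent standard
normal variables truncated from above. By the quantile coupling,
$X_l\le Z_l$, where the $Z_l$ are independent and standard normal given
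$\mathcal G_j$. Put
\[
Y_{j,k}=\sum_{i>j}Z_{\pi(i)}z^k_i ,\qquad k>j .
\]

Suppose that all $c_i$ are positive and that the assertion fails for some
$k$. Take the largest $j\le k$ with $z^k_j\le0$. Then $j<k$, because
$z^k_k=c_k/\delta_k$. Also $z^k_{>j}\ge0$, so
\[
0\ge\delta_jz^k_j=c_j-\sum_{i>j}X_{\pi(i)}z^k_i\ge c_j-Y_{j,k}.
\]
It therefore suffices to show that whp $Y_{j,k}<c_j$ for all $j<k$. We
bound conditional probabilities on $\mathcal G_j$-measurable events $E_j$
that hold simultaneously whp.

If $m-j<D$, let $E_j$ be the event that $c_j\ge\sqrt L\,B_j$ and
$\max_k\|z^k_{>j}\|\le CB_j$. It is supplied by Lemma~\ref{lem:decay}(b)
and by \eqref{eq:tail} with $p=j$. On $E_j$ we have
$\Prob(Y_{j,k}\ge c_j\mid\mathcal G_j)\le n^{-1/(2C^2)}$. There are at
most $L^4$ such pairs $(j,k)$, so they contribute $o(1)$.

If $m-j\ge D$, fix $\theta>0$ with $(1+3\theta)^2<1+\eps$. Whp each set
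$\{z^k_{>j}:k>j\}$ contains a $\theta B_j$-net whose size $N$ depends only
on $\eps$. To see this, choose $K$ with $C\ee^{-\eps K/4}\le\theta$. By
\eqref{eq:tail}, the first index $k$ with $T_k-T_j>K$ represents all later
ones. Group the other indices by the value of $\rho_k^2/\rho_j^2\in[0,1]$,
using intervals of length $\theta^2\ee^{-2K}/C$. By \eqref{eq:inc}, one
index represents each group.

Let $E_j$ be the event that such a net exists, that
$c_j\ge\sqrt{(1+\eps)L}\,B_j$, and that
$\max_k\|z^k_{>j}\|\le(1+\theta)B_j$; see \eqref{eq:sharp}. Condition on
$\mathcal G_j$ and assume $E_j$. At a net point, $Y_{j,k}$ exceeds
$(1+\theta)\sqrt L\,B_j$ with probability at most $n^{-1/2}$. At any other
point, it exceeds its value at the nearest net point by more than
$2\theta\sqrt L\,B_j$ with probability at most $n^{-2}$. Outside these
events, $Y_{j,k}\le(1+3\theta)\sqrt L\,B_j<c_j$ for all $k$. Summing over
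$j$ gives a failure probability of at most $m(Nn^{-1/2}+mn^{-2})=o(1)$.
\end{proof}

\subsection{Main theorem}

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:regime} and $m\ge50\,s\log n$ with $s\ge1$. Let $A$ have
independent $\mathcal N(0,1)$ entries. Fix $e\ne0$, put
$\nu=\|e\|/\sqrt m$, and fix $x_0\ge0$ with support $S$ of size $s$ such
that
\[
\min_{i\in S}x_{0,i}\ge50\,\nu\sqrt{\log n/m}.
\]
Then whp the iterates $x^k$ of LH for $y=Ax_0+e$ have the following
properties.
\begin{itemize}
\item[(i)] Some iterate $x^{k_0}$ is the least squares fit supported on
$S$.
\item[(ii)] Exactly $m-s$ further iterations follow. None of them removes
an index, and the output satisfies $A\hat x=y$.
\item[(iii)] Uniformly in $0\le k\le m-s$,
\[
\|x^{k_0+k}-x_0\|^2=\nu^2\Bigl(1-(m/n)^{2k/m}+o(1)\Bigr).
\]
\end{itemize}
In particular $\|\hat x-x_0\|=(1+o(1))\|e\|/\sqrt m$.
\end{Theorem}
\begin{proof}
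Let $\Pi$ be the projection on the orthogonal complement of the range of
$A_S$. Let $x^\circ$ be the least squares fit supported on $S$, so that
$x^\circ-x_0=A_S^+e$ on $S$. Since $s=o(m)$, whp the singular values of
$A_S$ lie in $[\sqrt{m/2},\sqrt{2m}]$ and $\|e-\Pi e\|=o(\|e\|)$. Hence
$\|x^\circ-x_0\|=o(\nu)$.

By rotation invariance, $A_S^+e$ has the same law as if $e$ were uniform
on the sphere of radius $\nu\sqrt m$. The rows of $A_S^+$ have norm at
most $\sqrt{2/m}$. The bound $\ee^{-mt^2/2}$ for a spherical cap at height
$t$ gives $\|A_S^+e\|_\infty\le3\nu\sqrt{L/m}$ whp. Thus
\begin{equation}\label{eq:oracle}
\min_{i\in S}x_i^\circ\ge47\,\nu\sqrt{L/m}.
\end{equation}
We condition on a matrix $A_S$ with these properties.

{\em Step 1: finding the support.} Following Tropp and Gilbert \cite{TG},
we compare with the run restricted to the columns in $S$. By
\eqref{eq:oracle} that run ends at $x^\circ$. Let $x$ be one of its
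earlier iterates and $r$ its residual. Put
\[
M=S\setminus\operatorname{supp}x\neq\emptyset,\qquad
F=\|A(x^\circ-x)\|^2,\qquad \gamma=\max_{i\in S}\ip{a_i}{r}.
\]
Since $x$ is the least squares fit on its support,
\[
\|r\|^2=F+\|\Pi e\|^2,\qquad
F=\ip{r}{Ax^\circ}\le\gamma\|x_M^\circ\|_1,\qquad
\tfrac m2\|x_M^\circ\|^2\le F\le2m\|x_M^\circ\|^2 .
\]
It follows that $\gamma^2\ge mF/(2s)\ge25LF$, and also that
$\gamma\ge\frac m2\min_{i\in S}x_i^\circ\ge5\sqrt L\,\|e\|$. Together
these give $\gamma>3\sqrt L\,\|r\|$.

By Lemma~\ref{lem:progress}, each iteration reduces $F$ by at least
$\gamma^2/(2m)\ge F/(4s)$. Moreover $F$ always lies in one of the $s$
intervals $[m(x_i^\circ)^2/2,\,2ms(x_i^\circ)^2]$, $i\in S$. So the
restricted run has at most $s(1+4s\log 4s)\le n$ iterations. Its residuals
are independent of $A_{S^c}$. Except with probability $n^2n^{-9/2}$, they
all satisfy $\ip{a_j}{r}\le3\sqrt L\,\|r\|$ for every $j\notin S$. The
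full run then agrees with the restricted one until it reaches $x^\circ$.
This proves (i).

{\em Step 2: fitting the noise.} In the range of $\Pi$, the matrix
$G=\Pi A_{S^c}$ is standard Gaussian of size $(m-s)\times(n-s)$. These
dimensions again satisfy \eqref{eq:regime}. Run forward selection on $G$
with $r_0=\Pi e$, and let $v^k\in\R^{S^c}$ be $z^k$ placed at the selected
indices. Since $s=o(m)$, \eqref{eq:curve} gives, uniformly in $k$,
\begin{equation}\label{eq:off}
\|v^k\|^2=\nu^2\bigl(1-(m/n)^{2k/m}+o(1)\bigr)\le2\nu^2 .
\end{equation}
The least squares fit of $y$ on $S\cup\{\pi(1),\dots,\pi(k)\}$ has
residual $r_k$. It equals $v^k$ outside $S$ and $x^\circ-\Delta^k$ on $S$,
where $\Delta^k=A_S^+A_{S^c}v^k$.

The matrix $A_S^+A_{S^c}$ is independent of $G$. Given $G$ satisfying
\eqref{eq:off}, the vector $\Delta^k$ is therefore centered Gaussian with
covariance $\|v^k\|^2(A_S^TA_S)^{-1}\preceq(4\nu^2/m)I$. A union bound
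shows that whp, for all $k$,
\[
\|\Delta^k\|_\infty\le4\nu\sqrt{L/m},\qquad
\|\Delta^k\|^2\le C\nu^2(s+L)/m=o(\nu^2).
\]
By \eqref{eq:oracle} and Lemma~\ref{lem:positive}, each of these fits is
positive on its whole index set. Also $\ip{a_j}{r_k}=\ip{\Pi a_j}{r_k}$,
and the maximum of these correlations is positive for $k<m-s$. By
induction, LH selects $\pi(1),\pi(2),\dots$, accepts each fit in step 2),
and stops at $r_{m-s}=0$. This proves (ii). The error on $S$ is $o(\nu)$,
so \eqref{eq:off} proves (iii).
\end{proof}

\begin{corollary}
Let $x_0$ have arbitrary signs, with $|x_{0,i}|$ in place of $x_{0,i}$ in
the hypothesis. Then (i)--(iii) hold, with $k_0=s$, for OMP run for $m$
steps.
\end{corollary}
\begin{proof}
OMP maximizes the absolute correlation. Flip the sign of each selected
column so that $\lambda_k>0$. The proofs of
Lemmas~\ref{lem:decay}--\ref{lem:sharp} are unchanged, except that the
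union bound for \eqref{eq:zeta} runs over $(2n)^u$ signed tuples. The
factor $n^{-\eps^2u/2}$ absorbs this. In Step 1 the restricted run has $s$
steps and $\gamma$ is the largest absolute correlation. In Step 2
positivity is not needed.
\end{proof}

\section{BIASED VERSUS CENTERED MATRICES}\label{sec:bias}

We now compare the two kinds of matrices on approximately sparse signals.
For a centered matrix, weak entries simply act as additional noise.

\begin{Theorem}\label{thm:background}
Let $A,m,n,s$ be as in Theorem~\ref{thm:main}, and let
$e\sim\mathcal N(0,\nu^2I)$, $\nu>0$, be independent of $A$. Let
$x_0=x_*+b$, where $x_*$ has support $S$ of size $s$ and non-zero entries
at least $100\,\nu\sqrt{L/m}$. Suppose that $b\ge0$ vanishes on $S$ and
\[
\|b\|_\infty\le\nu\sqrt{\eps L/(2m)},\qquad \|b\|_2\le\nu,\qquad
\|b\|_1=o\bigl(\nu\sqrt{n/m}\bigr).
\]
Then whp the output of LH satisfies
\[
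\|\hat x-x_*\|^2=(1+o(1))(\nu^2+\|b\|^2),\qquad
\|\hat x-x_0\|^2\le(1+o(1))(\nu^2+2\|b\|^2).
\]
\end{Theorem}
\begin{proof}
We use the second moment method from sparse detection \cite{ITV}. Put
$\tilde\nu^2=\nu^2+\|b\|^2$ and $\xi=b/\tilde\nu$, so that
$\|\xi\|^2\le1/2$. Permuting the entries of $b$ within $S^c$ does not
change the law of $\|\hat x-x_*\|$, so we permute them uniformly at random.
Let $\Prob_1$ be the resulting law of $(A,(y-Ax_*)/\tilde\nu)$. Let
$\Prob_0$ be the law under which the second component is standard Gaussian
and independent of $A$.

By Mehler's formula, the likelihood ratios of one row for two vectors
$\xi,\xi'$ have inner product
$\sum_{k\ge0}\ip{\xi}{\xi'}^k=(1-\ip{\xi}{\xi'})^{-1}$ under $\Prob_0$.
For permuted copies of $\xi$ we have $0\le\ip{\xi}{\xi'}\le1/2$. With
$\tau$ a uniform permutation of $S^c$, it follows that
\[
\mathbb E_0\Bigl(\frac{d\Prob_1}{d\Prob_0}\Bigr)^2
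\le\mathbb E\prod_i\ee^{2m\xi_i\xi_{\tau(i)}}
\le\prod_i\mathbb E\,\ee^{2m\xi_i\xi_{\tau(i)}}
\le\exp\Bigl(\frac1{n-s}\sum_{i,l}\bigl(\ee^{2m\xi_i\xi_l}-1\bigr)\Bigr).
\]
The middle step uses that the entries of a randomly permuted vector are
negatively associated \cite{JP}. Since $\ee^t-1\le t+t^2\ee^t$ for
$t\ge0$, the last sum is at most $2m\|\xi\|_1^2+m^2n^\eps=o(n)$. So the
total variation distance between $\Prob_1$ and $\Prob_0$ tends to zero.

Under $\Prob_0$ we observe $x_*$ in independent noise of norm
$(1+o(1))\tilde\nu\sqrt m\le2\nu\sqrt m$ whp. Theorem~\ref{thm:main},
applied conditionally on this noise, gives the first assertion. The second
follows from $\ip{\hat x-x_*}{b}\ge0$.
\end{proof}

A biased matrix, in contrast, measures the total mass of the background,
and LH has to put this mass on at most $m$ coordinates. Let
$\sigma_m(x_0)_1$ be the $\ell_1$-error of the best $m$-term approximation
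of $x_0$.

\begin{proposition}\label{prop:bias}
Let $A$ have independent $\mathcal N(\mu,1)$ entries with $\mu>0$. With
probability at least $1-2n\ee^{-\mu^2m/8}$, for all $x_0\ge0$ and all $e$,
the output of LH satisfies
\[
\|\hat x-x_0\|\ge\frac{\sigma_m(x_0)_1}{3\sqrt m}-\frac{2\|e\|}{\mu m}.
\]
\end{proposition}
\begin{proof}
As in \cite{SJC}, take $t=\mathbf 1/(m\mu)$ and $w=A^Tt$. With the stated
probability all entries of $w$ lie in $[1/2,3/2]$. For $h=\hat x-x_0$,
optimality gives $\|Ah\|\le2\|e\|$, and so
$|\ip wh|\le2\|e\|/(\mu\sqrt m)$. The support $P$ of $\hat x$ has at most
$m$ elements, and $h=-x_0$ outside $P$. Hence
\[
\tfrac32\sqrt m\,\|h\|\ge\ip{w}{h_P}\ge
\tfrac12\sigma_m(x_0)_1-2\|e\|/(\mu\sqrt m).\qedhere
\]
\end{proof}

For example, let $b$ have $J=\lfloor n/(mL)\rfloor$ entries equal to
$\nu/\sqrt J$. Then $J/m\to\infty$ and the hypotheses of
Theorem~\ref{thm:background} hold. For the same signal, noise and solver,
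whp
\[
\|\hat x-x_0\|\le(\sqrt3+o(1))\,\nu\quad\text{if }\mu=0,\qquad
\|\hat x-x_0\|\ge\frac{\nu}{4m}\sqrt{\frac n{\log n}}\quad\text{if }\mu\ge1 .
\]
The ratio is at least $n^{\eps-o(1)}$, and at least $n^{1/2-o(1)}$ when
$m=n^{o(1)}$.

\section{Conclusions}

For centered Gaussian matrices the NNLS problem does not determine the
signal, yet its standard solver recovers it stably, with no stopping rule
and with noise constant exactly one. A bias still has real advantages. It
gives guarantees for all minimizers and for adversarial noise \cite{SJC},
and it allows random noise to be averaged out \cite{SH}. For signals with
a diffuse background it can cost a polynomial factor.

Our results are asymptotic and do not cover the small dimensions simulated
in \cite{SJC}. The proofs need Gaussian entries and $m\le n^{1/2-\eps}$.
They also exclude signal entries between $\sqrt{\eps/2}$ and a large
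constant times the detection level $\nu\sqrt{\log n/m}$. We do not know
whether these restrictions can be removed, or whether the output of LH is
stable under adversarial noise.

\section*{APPENDIX}
\subsection*{Proof of Lemma~\ref{lem:decay}}

(a) By (I1), $\eta_k^2\sim\chi^2_d$ with $d=m-k$. For fixed
$\theta\in(0,1)$, Bernstein's inequality gives
\[
\Prob\bigl(|\eta_k^2-d|>\theta(d+L)\bigr)\le2\ee^{-c\theta^2(d+L)} .
\]
The sum over $d\ge0$ tends to zero, which proves the first assertion.

There are at most $n^m$ index sets $U$ with $|U|<m$. For each of them, the
residual of $r_0$ with respect to $G_U$ is independent of the other
columns, of which there are at least $n/2$. The probability that none of
them has inner product at least $\ell$ with the normalized residual is at
most $(1-4mL/n)^{n/2}\le n^{-2m}$. Hence whp $\lambda_k\ge\ell$ for all
$k$.

By (I2) with $U=\{l\}$, except with probability $2mn\cdot n^{-2}$,
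\begin{equation}\label{eq:crude}
|\ip{g_l}{\hat r_j}|\le2\sqrt L\quad
\text{for all $j<m$ and all $l$ unselected after $j$ steps.}
\end{equation}
In particular $\lambda_k\le2\sqrt L$.

(b) By \eqref{eq:step}, \eqref{eq:ell} and (a), we have $c_k>0$ and
\[
\frac{c_k^2}{\rho_{k-1}^2}=\frac{\lambda_k^2}{\lambda_k^2+\eta_k^2}
\ge\frac{\ell^2}{\ell^2+\eta_k^2}\ge(1+\eps)L\omega_k .
\]
Both inequalities follow, since $\rho_k^2=\rho_{k-1}^2-c_k^2$.

(c) Put $w=m-k+\lceil L\rceil$. If $k\le w$, then $m\le2w$ and the bound
follows from $\lambda_k\ge\ell$. Otherwise put $j=k-1-w\ge0$. For $j<i<k$
we have $\omega_i\ge1/(4w)$. So $T_{k-1}-T_j\ge L/4$, and (b) gives
$\rho_{k-1}/\rho_j\le n^{-1/8}$.

Condition on $\mathcal F_j$ and let $U$ be a set of $w$ unselected
indices. After adding $G_U$ to the first $j$ columns, the normalized
residual is $\alpha\hat r_j+\sqrt{1-\alpha^2}\,v_U$. Here $\alpha$ is the
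ratio of the new residual norm to $\rho_j$, and $v_U\in V_j^\perp$ is a
unit vector determined by $\mathcal F_j$ and $G_U$. By (I1), the inner
products of the remaining columns with $v_U$ are independent and standard
normal. So, except with probability $n^wn^{-2w}$, for every $U$ one of
them is at least $\ell(w)$. These probabilities sum to $o(1)$ over $k$.
Taking $U=\{\pi(j+1),\dots,\pi(k-1)\}$ and using \eqref{eq:crude}, we get
\[
\lambda_k\ge\sqrt{1-n^{-1/4}}\;\ell(w)-2n^{-1/8}\sqrt L .
\]
Now (c) follows from \eqref{eq:ell}.\hfill$\square$

\end{document}
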